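# A direct proof of the gap and D-gap error bounds for a class of set-valued mixed variational inequalities

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Zhang, Gong, Li and Zhou proved a global D-gap error bound for set-valued mixed variational inequalities with Lipschitz, $g$-strongly monotone data, under a condition on the element of $T(u)$ that realizes the gap. We obtain their theorem, with the same constant, by moving an arbitrary trial point a fixed fraction of the way towards the solution and completing a square. The proof uses no maximizer of the auxiliary problem, no subdifferential calculus and no residual error bound. Their residual and gap function bounds follow from the same inequality. We also show that the condition on the realizing element can be dropped when $T(u)$ is convex, but not in general.

**Keywords:** mixed variational inequality; gap function; D-gap function; error bound; resolvent

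**Mathematics Subject Classification:** 47J20

## 1. INTRODUCTION

Throughout, $H\ne\{0\}$ is a real Hilbert space and $C(H)$ is the family of its nonempty compact subsets. Given $T:H\to C(H)$, $g:H\to H$ and a proper convex function $\varphi:H\to\mathbb R\cup\{+\infty\}$, the problem $GSMVIP(T,g,\varphi)$ of [1] asks for $\bar u\in H$ and $\bar w\in T(\bar u)$ with

$$\langle \bar w,v-g(\bar u)\rangle+\varphi(v)-\varphi(g(\bar u))\ge 0\quad\text{for all }v\in H. \tag{1.1}$$

The choice $g=I$ gives the set-valued mixed variational inequality. If moreover $T$ is single-valued and $\varphi$ is the indicator function of a closed convex set, one obtains the classical variational inequality.

For the classical problem, Fukushima [2] studied the regularized gap function, and Wu, Florian and Marcotte [3] replaced its quadratic term by a general kernel $\Phi$. The D-gap function and its error bound are due to Peng [4] and to Yamashita, Taji and Fukushima [5]. Extensions to generalized and set-valued problems include [7–9]. For (1.1), Zhang, Gong, Li and Zhou [1] use

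$$G_\alpha(u)=\inf_{w\in T(u)}\sup_{v\in H}\{\langle w,g(u)-v\rangle+\varphi(g(u))-\varphi(v)-\alpha\Phi(g(u),v)\} \tag{1.2}$$

and $D_{\alpha\beta}=G_\alpha-G_\beta$, where $0<\alpha<\beta$. Their study of these functions culminates in [1, Theorem 4.2], which we regard as their main theorem. Under the assumptions of Section 2, it states that

$$\|u-\bar u\|\le\frac{L+\beta kt}{\delta\sqrt{(\beta-\alpha)\lambda}}\sqrt{D_{\alpha\beta}(u)}, \tag{1.3}$$

provided the infimum in (1.2) is attained at a point whose distance from $\bar w$ is at most the Hausdorff distance between $T(u)$ and $T(\bar u)$.

The standard route to such a bound, followed in [1], has four steps.

1. Show that the inner supremum has a maximizer $v_\beta$.
2. Derive the optimality condition for $v_\beta$ by subdifferential calculus.
3. Bound $\|u-\bar u\|$ by the residual $\|g(u)-v_\beta\|$, in the manner of Pang [6].
4. Bound the residual by the D-gap function, in the manner of [4, 5].

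Recent treatments of D-gap error bounds [10, 11] also work with these maximizers.

We replace the four steps by one comparison. For a suitable fixed $\tau>0$, the substitution

$$v\longmapsto \frac{v+\tau g(\bar u)}{1+\tau},\qquad \beta\longmapsto\alpha$$

raises the expression in (1.2) by at least a constant times $\|u-\bar u\|^2$, for *every* $v\in\operatorname{dom}\varphi$. Taking the supremum over $v$ gives (1.3). The supremum need not be attained, and lower semicontinuity of $\varphi$, assumed in [1], is not needed.

The ingredients are old. Testing an auxiliary problem on a segment that ends at a solution is familiar from convex optimization, for example [12], and the endpoint $g(\bar u)$ itself is the test point in [1, Theorem 3.3]. Our Cauchy–Schwarz estimates are those of step 3, applied at an explicit point. Our contribution is the observation that one such substitution compares the two suprema directly, with no loss in the constant.

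Section 3 proves the comparison and recovers [1, Theorems 3.1 and 3.2]. Section 4 deduces the main theorem from the comparison alone. For completeness, Section 5 gives a short proof of the convergence result [1, Theorem 5.4].

## 2. Definitions and assumptions

Let $d_H$ denote the Hausdorff metric on $C(H)$. We assume throughout that there are $\delta,L,t>0$ such that, for all $u_1,u_2\in H$ and $w_i\in T(u_i)$,

$$\langle w_1-w_2,g(u_1)-g(u_2)\rangle\ge\delta\|u_1-u_2\|^2, \tag{2.1}$$

$$d_H(T(u_1),T(u_2))\le L\|u_1-u_2\|,\qquad \|g(u_1)-g(u_2)\|\le t\|u_1-u_2\|. \tag{2.2}$$

As in [1], the kernel $\Phi:H\times H\to[0,\infty)$ is continuously differentiable and vanishes exactly on the diagonal. There are $\lambda,k>0$ such that each function $h=\Phi(x,\cdot)$ satisfies

$$h(v)-h(y)\ge\langle\nabla h(y),v-y\rangle+\lambda\|v-y\|^2,\qquad \|\nabla h(v)-\nabla h(y)\|\le k\|v-y\| \tag{2.3}$$

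for all $v,y\in H$. Since $h(x)=0$ is the minimum of $h$, we have $\nabla h(x)=0$. Applying (2.3) to the points $x$ and $y$, in both orders, gives

$$h(y)\ge\lambda\|y-x\|^2,\qquad \langle\nabla h(y),y-x\rangle\ge0,\qquad \|\nabla h(y)\|\le k\|y-x\|. \tag{2.4}$$

In Sections 3 and 4 we fix a solution $(\bar u,\bar w)$ of (1.1) and an arbitrary $u\in H$, and write

$$x=g(u),\quad \bar x=g(\bar u),\quad r=\|u-\bar u\|,\quad h=\Phi(x,\cdot),\quad A_\alpha=L+\alpha kt.$$

By (1.1), $\varphi(\bar x)$ is finite.

**Definition 2.1.** An element $w\in T(u)$ is *admissible* if $\|w-\bar w\|\le d_H(T(u),T(\bar u))$.

Admissible elements exist: take a point of the compact set $T(u)$ nearest to $\bar w$. Every admissible $w$ satisfies

$$\|w-\bar w\|\le Lr. \tag{2.5}$$

Thus each bound on $\|w-\bar w\|$ below follows from the corresponding bound on $r$, and we prove only the latter.

## 3. The gap function and its error bounds

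For $w\in H$ and $\alpha>0$, put

$$f_w(v)=\langle w,v-x\rangle+\varphi(v),\qquad M_\alpha=\sup_{w\in T(u)}\ \inf_H\,(f_w+\alpha h).$$

Then $G_\alpha(u)=\varphi(x)-M_\alpha$. The number $M_\alpha$ is finite. Evaluation at $\bar x$ bounds it above. Each infimum is finite because $\varphi$ has a continuous affine minorant by (1.1), while $h$ grows quadratically.

We call $w\in T(u)$ *$\alpha$-optimal* if it attains the supremum $M_\alpha$. Such an element is denoted by $w^*$ or $w_\alpha^*$ in [1].

Inequality (1.1) says that $\bar x$ minimizes $f_{\bar w}$. Since $f_w(y)=f_{\bar w}(y)+\langle w-\bar w,y-x\rangle$, we obtain from (2.1) and (2.5), respectively,

$$f_w(\bar x)\le f_{\bar w}(\bar x)-\delta r^2\qquad\text{for every }w\in T(u), \tag{3.1}$$

$$f_w(y)\ge f_{\bar w}(\bar x)-Lr\|y-x\|\qquad\text{for admissible }w\text{ and all }y\in H. \tag{3.2}$$

Hence, for admissible $w$, the convex function $f=f_w$ satisfies

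$$f(y)-f(\bar x)\ge\delta r^2-Lr\|y-x\|\qquad\text{for all }y\in H. \tag{3.3}$$

**Lemma 3.1.** Let $f:H\to\mathbb R\cup\{+\infty\}$ be convex, finite at $\bar x$, and satisfy (3.3). For $\beta,\tau>0$ and $v\in\operatorname{dom}f$, put

$$p=\frac{v+\tau\bar x}{1+\tau},\qquad s=\|p-x\|.$$

Then

$$(f+\beta h)(v)\ge(f+\beta h)(p)+\tau r(\delta r-A_\beta s)+\beta\lambda\|v-p\|^2. \tag{3.4}$$

**Proof.** Convexity and (3.3) give

$$f(v)-f(p)\ge\tau\bigl(f(p)-f(\bar x)\bigr)\ge\tau(\delta r^2-Lrs).$$

Since $v-p=\tau(p-\bar x)$ and $\|x-\bar x\|\le tr$, (2.3) and (2.4) give

$$h(v)-h(p)-\lambda\|v-p\|^2\ge\tau\langle\nabla h(p),p-\bar x\rangle\ge\tau\langle\nabla h(p),x-\bar x\rangle\ge-\tau ktrs.$$

Add $\beta$ times the second line to the first. ∎

We choose $\tau$ by completing a square. If $\mu,A>0$ and $\tau=2\mu\delta/A^2$, then for every $s$,

$$\tau r(\delta r-As)+\mu s^2=\mu\Big(\frac{\delta r}{A}\Big)^2+\mu\Big(s-\frac{\delta r}{A}\Big)^2\ge\mu\Big(\frac{\delta r}{A}\Big)^2. \tag{3.5}$$

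The next two results are [1, Theorems 3.1 and 3.2]. Neither is used in Section 4.

**Theorem 3.1.** Under the assumptions of Section 2, let $\alpha>0$, let $w$ be admissible, and let $v_\alpha$ minimize $f_w+\alpha h$. Then

$$\|u-\bar u\|\le\frac{L+\alpha kt}{\delta}\|g(u)-v_\alpha\|,\qquad \|w-\bar w\|\le\frac{L(L+\alpha kt)}{\delta}\|g(u)-v_\alpha\|.$$

**Proof.** Take $f=f_w$, $\beta=\alpha$ and $v=v_\alpha$ in (3.4). Minimality forces $r(\delta r-A_\alpha s)\le0$ for every $\tau>0$, and $s\to\|v_\alpha-x\|$ as $\tau\to0$. ∎

**Theorem 3.2.** Under the assumptions of Section 2, let $\alpha>0$ and let $w$ be admissible and $\alpha$-optimal. Then

$$\|u-\bar u\|\le\frac{L+\alpha kt}{\delta\sqrt{\alpha\lambda}}\sqrt{G_\alpha(u)},\qquad \|w-\bar w\|\le\frac{L(L+\alpha kt)}{\delta\sqrt{\alpha\lambda}}\sqrt{G_\alpha(u)}.$$

**Proof.** We may assume $\varphi(x)<\infty$. Take $f=f_w$, $\beta=\alpha$ and $v=x$ in (3.4), so that its last term is $\alpha\lambda s^2$. By (3.5) with $\mu=\alpha\lambda$ and $A=A_\alpha$,

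$$\varphi(x)\ge M_\alpha+\alpha\lambda(\delta r/A_\alpha)^2.\qquad∎$$

## 4. The D-gap function and its error bounds

The term $\varphi(x)$ cancels in $G_\alpha(u)-G_\beta(u)$, leaving

$$D_{\alpha\beta}(u)=M_\beta-M_\alpha.$$

We use this formula as the definition when $\varphi(x)=+\infty$. The following is [1, Theorem 4.2].

**Theorem 4.1 (main theorem).** Under the assumptions of Section 2, let $0<\alpha<\beta$ and let $w\in T(u)$ be admissible and $\alpha$-optimal. Then

$$\|u-\bar u\|\le\frac{L+\beta kt}{\delta\sqrt{(\beta-\alpha)\lambda}}\sqrt{D_{\alpha\beta}(u)},\qquad \|w-\bar w\|\le\frac{L(L+\beta kt)}{\delta\sqrt{(\beta-\alpha)\lambda}}\sqrt{D_{\alpha\beta}(u)}. \tag{4.1}$$

**Proof.** Put $f=f_w$, $\mu=(\beta-\alpha)\lambda$ and $\tau=2\mu\delta/A_\beta^2$. For every $v\in\operatorname{dom}f$, Lemma 3.1 and $h(p)\ge\lambda s^2$ give

$$(f+\beta h)(v)\ge(f+\alpha h)(p)+\mu s^2+\tau r(\delta r-A_\beta s).$$

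By (3.5), it follows that

$$\inf_H\,(f+\beta h)\ge\inf_H\,(f+\alpha h)+\mu(\delta r/A_\beta)^2. \tag{4.2}$$

The left side is at most $M_\beta$, and the infimum on the right is $M_\alpha$. Thus $D_{\alpha\beta}(u)\ge\mu(\delta r/A_\beta)^2$. ∎

The main theorem is now proved. Its hypothesis that one element be both admissible and $\alpha$-optimal is automatic for single-valued $T$. Because Lemma 3.1 uses only the values of $f$, it also allows us to remove this hypothesis when $T(u)$ is convex.

We need the following case of Fan's minimax theorem [13]; see [14] for an earlier use of a minimax interchange with set-valued gap functions. Let $X,Y\subset H$ be nonempty and convex, with $X$ compact. If $K:X\times Y\to\mathbb R$ is continuous and concave in its first variable and convex in its second, then $\sup_X\inf_YK=\inf_Y\max_XK$.

**Theorem 4.2.** Under the assumptions of Section 2, let $0<\alpha<\beta$ and let $T(u)$ be convex. Then (4.1) holds for every admissible $w$, whether or not it is $\alpha$-optimal.

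**Proof.** The function $f=\max_{w\in T(u)}f_w$ is convex and has the same domain as $\varphi$. It satisfies (3.3), by (3.1) for all $w$ and (3.2) for one admissible $w$. The derivation of (4.2) therefore applies to $f$. The minimax theorem on $T(u)\times\operatorname{dom}\varphi$ identifies the two infima in (4.2) with $M_\beta$ and $M_\alpha$. ∎

**Example 4.1.** Without convexity, the hypothesis of Theorem 4.1 cannot be omitted. Let $H=\ell^2$ with orthonormal basis $e_0,e_1,\dots$, let $g$ be the linear shift $e_i\mapsto e_{i+1}$, and put

$$T(u)=\{g(u),\,g(u)+e_0\},\qquad \Phi(x,v)=\|x-v\|^2.$$

Since $g$ is an isometry whose range is orthogonal to $e_0$, the assumptions hold with $\delta=L=t=\lambda=1$ and $k=2$. Let $a=e_0+\frac12e_1$, and let $\varphi$ be the indicator function of $\{v:\langle a,v\rangle\ge0\}$. Then $\bar u=\bar w=0$ solves (1.1).

Take $u=\frac12e_0$, so that $x=\frac12e_1$ and $T(u)=\{x,a\}$. Let $0<\gamma\le\frac15$. Minimizing first over each hyperplane $\langle a,v\rangle=\eta$ gives

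$$\inf_H\,(f_a+\gamma h)=\min_{\eta\ge0}\Big\{\eta-\tfrac14+\tfrac{4\gamma}{5}\big(\eta-\tfrac14\big)^2\Big\}=-\tfrac14+\tfrac{\gamma}{20}.$$

The feasible point $v=\frac14e_0-\frac12e_1$ gives

$$\inf_H\,(f_x+\gamma h)\le-\tfrac12+\tfrac{17\gamma}{16}<-\tfrac14.$$

Hence $D_{\alpha\beta}(u)=(\beta-\alpha)/20$ for $0<\alpha<\beta\le\frac15$. The right side of (1.3) is then $(1+2\beta)/\sqrt{20}$, which is less than $\frac12=\|u-\bar u\|$.

## 5. The resolvent algorithm and its convergence

In this section $\varphi$ is also lower semicontinuous, and no solution is assumed to exist. For $\rho>0$, the resolvent $J=(I+\rho\,\partial\varphi)^{-1}$ is single-valued and nonexpansive on $H$ [15]. Algorithm 5.2 of [1] produces sequences with $w_n\in T(u_n)$ and

$$g(u_n)=Jz_n,\qquad z_{n+1}=g(u_n)-\rho w_n,\qquad \|w_{n+1}-w_n\|\le d_H(T(u_{n+1}),T(u_n)). \tag{5.1}$$

The argument below is the classical contraction estimate, measured in the variable $g(u)$ so that $g^{-1}$ never enters. We claim no novelty for this idea; compare the results on strongly monotone pairs in [16].

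**Theorem 5.1.** Assume (2.1), (2.2) and $0<\rho<2\delta/L^2$. Any sequences satisfying (5.1) converge strongly to limits $u,w,z$. The pair $(u,w)$ solves (1.1), and the resolvent equation $w+\rho^{-1}(z-Jz)=0$ holds.

**Proof.** Put $\kappa=2\rho\delta-\rho^2L^2>0$, $a_n=\|g(u_{n+1})-g(u_n)\|$ and $d_n=\|u_{n+1}-u_n\|$. Since $\|w_{n+1}-w_n\|\le Ld_n$, expanding the square gives

$$a_{n+1}^2\le\|z_{n+2}-z_{n+1}\|^2\le a_n^2-\kappa d_n^2\le(1-\kappa/t^2)\,a_n^2.$$

So $a_n$ decays geometrically, and so does $d_n\le a_n/\sqrt\kappa$. Therefore $u_n\to u$, $w_n\to w$ and $z_n\to z=g(u)-\rho w$, with $g(u)=Jz$. These relations give the resolvent equation and $-w\in\partial\varphi(g(u))$, which is the inequality in (1.1). Finally,

$$\operatorname{dist}(w,T(u))\le\|w-w_n\|+L\|u_n-u\|\to0,$$

so $w\in T(u)$. ∎

**Remark 5.1.** Theorem 5.4 of [1] assumes that $g$ has an $L_2$-Lipschitz inverse and, in our notation, that $L_2^2(t^2-\kappa)<1$. Since $L_2t\ge1$, this forces $\kappa>0$. That theorem is therefore contained in Theorem 5.1.
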